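\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{algorithm,algorithmic}

\def\ord{\mathop{\rm ord}\nolimits}
\def\trace{\mathop{\rm trace}\nolimits}

\begin{document}
\title{The Price of Exact Zeros in La Budde's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
La Budde's method computes the coefficients $c_k$ of the characteristic
polynomial of an $n\times n$ Hessenberg matrix $H$. If the zero pattern of $H$
forces a coefficient to vanish, the method returns an exact zero in spite of
roundoff. We ask how much this property costs. We use the standard model of
floating point arithmetic, count operations for matrices with unit subdiagonal,
and consider branch-free algorithms that may divide and take square roots but do
not break down at the nilpotent Jordan block. Every such algorithm that computes
$c_1,\ldots,c_k$ and preserves zeros needs at least half as many nonlinear
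operations as La Budde's method. For a single $c_k$ with $n-k=o(n)$, La Budde's
recursion is asymptotically optimal in this class, including the constant.

We also determine what these algorithms can save by giving up accuracy. Let
$k\geq 6$ and $0\leq s<\min\{k,n-k+1\}$, and allow a first order error
$\mathcal{O}(u\rho^{k-s})$ near the Jordan block, where $u$ is the unit roundoff
and $\rho$ the spectral radius of $|H|$. Then the cost of $c_k$ is
$(n-k+1)k^2(s+1)^{\omega-3}$, up to constants and an arbitrarily small power of
$s+1$, where $\omega$ is the exponent of matrix multiplication. With no
restriction on roundoff or branching, the cost is $nk^{\omega-1+o(1)}$ for
$6\leq k\leq n/2$.
\end{abstract}

\section{Introduction}
We present lower bounds, and algorithms that nearly attain them, for the cost of
computing coefficients of the characteristic polynomial
$$p(\lambda)\equiv\det(\lambda I-H)=\lambda^n+c_1\lambda^{n-1}+\cdots+c_n$$
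of a real upper Hessenberg matrix $H$.

The classical algorithm for this task is the second stage of La Budde's method
\cite{Giv57}, \cite[\S 6.57]{Wil65}, which takes about $n^3/6$ multiplications.
Rehman and Ipsen \cite{RI11} turned it into recursions for individual
coefficients and derived running error bounds. One of their test matrices is
tridiagonal with zero diagonal, so that all coefficients with odd index vanish.
La Budde's method returns these zeros exactly, whereas MATLAB's \texttt{poly}
returns numbers as large as $10^{185}$. The same happens whenever a coefficient
vanishes because of the zero pattern of $H$. We say that La Budde's method
\emph{preserves zeros}. So does every method with a componentwise error bound.

Algorithms that are asymptotically much faster than La Budde's are now known.
Can any of them preserve zeros? We answer this for \emph{regular} algorithms,
which neither branch nor break down near the nilpotent Jordan block. They
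include all branch-free algorithms that use only $+$, $-$ and $\times$. Roundoff
follows the standard model, and operations are counted for matrices with unit
subdiagonal. The precise assumptions are in \S \ref{s_ass}.

First, a regular algorithm that computes $c_1,\ldots,c_k$ and preserves zeros
can save at most a factor of two over La Budde's method, for every $k\leq n$
(Theorem~\ref{t_lead}). For the whole polynomial it needs at least $(n^3-n)/12$
multiplications, divisions and square roots. For a single coefficient $c_k$ with
$n-k=o(n)$ it can save only a factor $1+o(1)$ (Theorem~\ref{t_single}).

Second, we determine the rate at which regular algorithms can trade accuracy for
speed. Let $\rho$ be the spectral radius of $|H|$. Then
$c_k=\mathcal{O}(\rho^k)$, and La Budde's method has error
$\mathcal{O}(u\rho^k)$. Suppose we tolerate a first order error
$\mathcal{O}(u\rho^{k-s})$ as $\rho\to0$, where $k\geq6$ and
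$s<\min\{k,n-k+1\}$. Then the best possible speedup is of order
$(s+1)^{3-\omega}$, up to an arbitrarily small power of $s+1$.
Theorems \ref{t_upper} and \ref{t_lower} prove this, and also cover all larger $s$.

Third, we determine the cost of each $c_k$, $k\geq 6$, up to a factor
$\mathcal{O}(k^{\epsilon})$, when roundoff is ignored and branching is allowed
(Theorem~\ref{t_free}).

\subsubsection*{Overview}
Earlier work is discussed in \S \ref{s_old}, and La Budde's recursion in
\S \ref{s_lab}. In \S \ref{s_model} we translate accuracy requirements into
conditions on Taylor coefficients. These give lower bounds for algorithms that
preserve zeros in \S \ref{s_zero}, and for faster algorithms in
\S \ref{s_fast}. Arbitrary algorithms are treated in \S \ref{s_free}. The
examples in \S \ref{s_ex} illustrate the scope of the assumptions.

\section{Existing Complexity Bounds}\label{s_old}

\subsection{Algorithms}
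Rombouts and Heyde \cite{RH98} give another cubic recursion for Hessenberg
matrices, and note that it can be truncated if only one coefficient is wanted.
For dense matrices, Keller-Gehrig \cite{KG85} computes $p(\lambda)$ at the cost
of $\mathcal{O}(\log n)$ matrix products. For multiplication exponents above two,
Neiger and Pernet \cite{NP21} remove the logarithm deterministically, and Villard
\cite{Vil26} does so without divisions or tests. Villard's algorithm is therefore
regular. Recent preprints give $\omega\leq 9/4$ \cite{OA26a}, and show that an
$N\times N$ matrix can be multiplied by an $N\times N^{0.465}$ matrix in
$N^{2+o(1)}$ operations \cite{OA26b}. Our proofs do not depend on these values.

\subsection{Lower Bounds}
The determinant of a dense matrix is as hard as matrix multiplication
\cite{BS83}, \cite[\S 16.4]{BCS97}. This says nothing about Hessenberg matrices,
whose determinants cost $\mathcal{O}(n^2)$. We know of no published lower bound
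for their coefficients of higher order than the number of inputs.

The closest earlier work is that of Miller \cite{Mil75}. He showed that
polynomial algorithms for matrix multiplication need $n^3$ multiplications if
they satisfy the usual componentwise error bound; see also
\cite[\S 23.2]{Hig02}. The role of exact zeros in accurate evaluation is studied
in \cite{DDHK08}. Related lower bounds hold for computations without subtraction
\cite{JS82} and for weighted homogeneous formulas \cite{FLST24}. The algorithms
considered here may subtract, and need not be homogeneous.

We borrow three techniques: Strassen's expansion of intermediate results in
Taylor series \cite{Str73}, derivatives of the output with respect to
intermediate results \cite{BS83,Lin76}, and Pan's substitution method
\cite{Pan66}.

\subsection{Matrix Multiplication}\label{s_mm}
The following facts are needed only in \S\S \ref{s_fast} and \ref{s_free}.
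The \emph{rank} of a trilinear form in $X,Y,Z$ is the least number of products
$\xi(X)\eta(Y)\zeta(Z)$ of linear forms that sum to it. The forms of
\emph{border rank} at most $R$ are the Zariski closure, over $\mathbb{C}$, of those
of rank at most $R$. Write $\langle D,B,B\rangle$ for the form $\trace(XYZ)$,
where $X$ is $D\times B$, $Y$ is $B\times B$, and $Z$ is $B\times D$.
For integers $1\leq D\leq B$ let
$$W(D,B)\equiv\lim_{j\to\infty}
\left(\mathrm{rank}\,\langle D^j,B^j,B^j\rangle\right)^{1/j}.$$
For $B\geq2$ this equals $B^{\omega(\log_BD)}$, where $\omega(\theta)$ is the
exponent for multiplying $N\times N$ by $N\times N^{\theta}$ matrices. The
exponent is the same over $\mathbb{R}$ and $\mathbb{C}$, and $\omega(1)=\omega$.

\begin{lemma}[\cite{LR83,Sch81}, see also \S 1.2 in \cite{LG12}]\label{l_mm}
Let $1\leq D\leq B$ and $\epsilon>0$.
\begin{enumerate}
\item A bilinear algorithm multiplies a $B\times B$ by a $B\times D$ matrix in at
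most $C_{\epsilon}B^{\epsilon}W(D,B)$ operations, where $C_\epsilon$ depends only
on $\epsilon$.
\item A sum of $q$ copies of $\langle D,B,B\rangle$ in disjoint variables has
border rank at least $q\,W(D,B)$.
\end{enumerate}
\end{lemma}

The constant in the first part is uniform in $D$ because $\log_BD$ can be rounded
up to a multiple of $\epsilon/2$. The second part is Sch\"onhage's asymptotic sum
inequality. The function $W$ is nondecreasing in both arguments, and for positive
integers $t$,
\begin{equation}\label{e_W}
B^2\leq W(D,B),\qquad W(tD,tB)\leq t^3\,W(D,B),\qquad t\,W(D,B)\leq W(D,tB).
\end{equation}
For the last inequality, make $Y$ block diagonal in
$\langle D^j,(tB)^j,(tB)^j\rangle$ and apply the second part of Lemma \ref{l_mm}.

\section{La Budde's Method}\label{s_lab}
Let $H$ have elements $h_{ij}$ and subdiagonal $\beta_2,\ldots,\beta_n$. To each
interval $(i,j]=\{i+1,\ldots,j\}$, $0\leq i<j\leq n$, attach the number
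$$w_{(i,j]}\equiv w_{ij}\equiv-h_{i+1,j}\,\beta_{i+2}\cdots\beta_j.$$
The characteristic polynomials of the leading principal submatrices satisfy
$p_0=1$ and $p_j=\lambda p_{j-1}+\sum_{i<j}w_{ij}\,p_i$ \cite[\S 5.1]{RI11}.
Expanding this recursion gives
\begin{equation}\label{e_ck}
c_k=\sum w_{I_1}\cdots w_{I_m},
\end{equation}
where the sum is over all sets of pairwise disjoint intervals of total length
$k$. We call $c_k$ \emph{structurally zero} at $H$ if every term in (\ref{e_ck})
vanishes.

The $w_{ij}$ with $j-i\leq k$ can be formed with at most $2nk$ multiplications.
From now on we assume $\beta_2=\cdots=\beta_n=1$ and regard the $w_{ij}$ as the
inputs. Lower bounds for these matrices also apply to algorithms that accept
more general ones. The point $w=0$ is the nilpotent Jordan block $H_0$, with ones
on the subdiagonal.

Let $P_{jx}$ be the coefficient of $\lambda^x$ in $p_j$, so that $P_{xx}=1$,
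$P_{j,-1}=0$, and $c_k=P_{n,n-k}$. La Budde's method is the recursion
\begin{equation}\label{e_rec}
P_{jx}=P_{j-1,x-1}+\sum_{i=x}^{j-1}w_{ij}P_{ix},\qquad 0<j-x\leq k.
\end{equation}
It performs one multiplication for each triple $0\leq x<i<j\leq n$ with
$j-x\leq k$. Hence $c_1,\ldots,c_k$ cost
$$M(n,k)\equiv\sum_{a,b\geq1,\ a+b\leq k}(n-a-b+1)$$
multiplications, and $M(n,n)=(n^3-n)/6$. If only $c_k$ is wanted, the columns
$x\leq n-k$ suffice, and the number of multiplications drops to
\begin{equation}\label{e_single}
d\binom{k}{2},\qquad\mathrm{where}\quad d\equiv n-k+1.
\end{equation}
Roundoff in (\ref{e_rec}) only multiplies each term of (\ref{e_ck}) by factors
$1+\delta$. A structurally zero coefficient is therefore computed exactly.

\section{Algorithms and Their Rounding Errors}\label{s_model}
We state our assumptions in \S \ref{s_ass}, and derive the decomposition behind
all the lower bounds in \S \ref{s_taylor}.

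\subsection{Assumptions for Lower Bounds}\label{s_ass}
\begin{enumerate}
\item An algorithm is a finite sequence of real operations $+$, $-$, $\times$,
$/$, $\sqrt{\ }$, whose operands are inputs, real constants, or earlier results.
\item The algorithm is \emph{regular}: in exact arithmetic at $H_0$, all divisors
are nonzero and all radicands are positive. A program with tests is covered if it
follows one such sequence for all $H$ near $H_0$ and all small rounding errors.
\item In exact arithmetic the algorithm returns the desired coefficients for all
$H$ near $H_0$.
\item Roundoff follows the standard model \cite[\S 2.2]{Hig02}. The result of
operation $l$ is multiplied by $1+\delta_l$, where the $\delta_l$ are arbitrary
subject to $|\delta_l|\leq u$. The computed coefficient is $\hat c_k(H,\delta)$.
\item Additions, subtractions, and multiplications or divisions by constants are
linear. The other operations are \emph{nonlinear}, and $L$ is their number.
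\end{enumerate}

Let $g_l$ be the exact result of operation $l$, and $\bar g_l$ the derivative of
the output $c_k$ with respect to an additive perturbation of this result. Both
are analytic near $w=0$. At $\delta=0$ we have
$\partial\hat c_k/\partial\delta_l=g_l\bar g_l$. Thus the largest possible error
is $u\,\mathcal{E}_k(H)+\mathcal{O}(u^2)$, where
$$\mathcal{E}_k(H)\equiv\sum_l|g_l\bar g_l|.$$

We consider two accuracy requirements. An algorithm \emph{preserves zeros} of
$c_k$ if $\hat c_k(H,\delta)=0$ for all small $\delta$ and all $H$ near $H_0$ at
which $c_k$ is structurally zero. It has \emph{defect at most $s$} for $c_k$,
where $s\geq0$ is an integer, if
$$\mathcal{E}_k(H)\leq K\rho^{k-s}\qquad\mbox{for all $H\neq H_0$ near $H_0$}.$$
Here $\rho$ is the spectral radius of $|H|$, which is also the infimum of
$\|\Delta H\Delta^{-1}\|_\infty$ over nonsingular diagonal $\Delta$. The constant
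$K$ and the neighborhoods may depend in any way on $n$ and on the algorithm.

Give the variable $w_{ij}$ the \emph{weight} $j-i$. Every monomial of $c_k$ then
has weight $k$. For $f$ analytic at $0$, let $\ord f$ be the least weight of a
monomial in its Taylor series, with $\ord 0=\infty$. Note that
$\ord(fg)=\ord f+\ord g$.

\begin{lemma}[Accuracy and weights]\label{l_ord}
A regular algorithm has defect at most $s$ for $c_k$ if and only if
$\ord(g_l\bar g_l)\geq k-s$ for all $l$. If it preserves zeros of $c_k$, then it
has defect $0$.
\end{lemma}

\begin{proof}
Replacing each $w_{ij}$ by $t^{j-i}w_{ij}$, $t>0$, turns $H$ into
$t\Delta H\Delta^{-1}$ with $\Delta=\mathrm{diag}(t^{-1},\ldots,t^{-n})$. This
multiplies $\rho$ by $t$. Letting $t\to0$ in $|g_l\bar g_l|\leq K\rho^{k-s}$ shows
that all terms of weight below $k-s$ vanish.

Conversely, $|w_{ij}|$ is at most a diagonal element of $|H|^{j-i}$, so that
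$|w_{ij}|\leq\rho^{j-i}$. Since $\rho\to0$ as $H\to H_0$, a convergent series $f$
with $\ord f\geq k-s$ is $\mathcal{O}(\rho^{k-s})$.

Finally, suppose the algorithm preserves zeros and $g_l\bar g_l$ contains a
monomial of weight below $k$. Set to zero all variables that do not occur in it.
The remaining intervals have total length below $k$, so $c_k$ is structurally
zero on this subspace. Hence $g_l\bar g_l=\partial\hat c_k/\partial\delta_l$
vanishes on it near $0$, a contradiction.
\end{proof}

\subsection{Quadratic and Cubic Terms}\label{s_taylor}
Write $f^{[m]}$ for the Taylor term of $f$ of ordinary degree $m$, and
$\tilde f\equiv f^{[0]}+f^{[1]}$ for the affine part.

\begin{lemma}[One product per nonlinear operation]\label{l_taylor}
Number the nonlinear operations of a regular algorithm $1,\ldots,L$. There are
linear forms $\xi_l,\eta_l$, the same for all outputs, with the following
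property. For each output $c_k$ there are constants $\gamma_l$ and linear forms
$\zeta_l$ such that
$$c_k^{[2]}=\sum_{l=1}^L\gamma_l\,\xi_l\eta_l,\qquad
c_k^{[3]}=\sum_{l=1}^L\xi_l\eta_l\zeta_l.$$
If the defect for $c_k$ is at most $s$, then every summand has $\ord\geq k-s$.
\end{lemma}

\begin{proof}
Write operation $l$ as $g_l=\varphi_l(x,y)$, where $x$ and $y$ are its operands as
functions of $w$. Set $R_l\equiv\varphi_l(\tilde x,\tilde y)-\tilde g_l$. For
$g_l=xy$, $g_l=x/y$ and $g_l=\sqrt{x}$ we obtain, respectively,
$$R_l=x^{[1]}y^{[1]},\qquad
R_l=-\frac{g_l^{[1]}y^{[1]}}{\tilde y},\qquad
R_l=-\frac{g_l^{[1]}g_l^{[1]}}{\sqrt{\tilde x}+\tilde g_l}.$$
In each case $R_l=\xi_l\eta_l\psi_l$, where $\xi_l,\eta_l$ are the two displayed
linear forms, $\psi_l$ is analytic at $0$ by regularity, and
$\ord(\xi_l\eta_l)\geq\ord g_l$.

Modify the algorithm by adding $\tau_l-R_l(w)$ to the result of each nonlinear
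operation, where $\tau_l$ is a new variable. Call the output $F(w,\tau)$. For
$\tau=R(w)$ we recover the original computation. For $\tau=0$, induction over the
operations shows that every result is the affine part of the original result.
Therefore
$$F(w,\tau)=\tilde c_k+\sum_l\tau_lA_l(w)+\mathcal{O}(\|\tau\|^2)$$
with analytic $A_l$. Since $R(w)=\mathcal{O}(\|w\|^2)$, we have
$\bar g_l=\frac{\partial F}{\partial\tau_l}(w,R(w))=A_l+\mathcal{O}(\|w\|^2)$, and
$$c_k=\tilde c_k+\sum_l\xi_l\eta_l\,\psi_l\bar g_l+\mathcal{O}(\|w\|^4).$$
Take $\gamma_l\equiv(\psi_l\bar g_l)^{[0]}$ and
$\zeta_l\equiv(\psi_l\bar g_l)^{[1]}$. Both have $\ord\geq\ord\bar g_l$, so the last
assertion follows from Lemma \ref{l_ord}.
\end{proof}

\section{Algorithms that Preserve Zeros}\label{s_zero}
We derive lower bounds for defect $0$, first for $c_1,\ldots,c_k$ together and
then for $c_k$ alone. By Lemma \ref{l_ord} they apply to all regular algorithms
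that preserve zeros.

For a linear form $\xi$, let $\xi^*$ be its part of least weight, with $0^*=0$.
It involves intervals of a single length. Taking the terms of weight $k$ in
Lemma \ref{l_taylor} with $s=0$ gives
\begin{equation}\label{e_star}
c_k^{[2]}={\sum_l}'\gamma_l\,\xi_l^*\eta_l^*,\qquad
c_k^{[3]}={\sum_l}'\xi_l^*\eta_l^*\zeta_l^*,
\end{equation}
where the primes restrict the sums to summands of weight exactly $k$.

\subsection{Leading Coefficients}
The first bound uses only the quadratic terms.

\begin{theorem}[Lower bound for $c_1,\ldots,c_k$]\label{t_lead}
If the assumptions in \S \ref{s_ass} hold, $2\leq k\leq n$, and the algorithm
computes each of $c_1,\ldots,c_k$ with defect $0$, then
$$L\geq\tfrac12M(n,k).$$
\end{theorem}

\begin{proof}
Let $a,b\geq1$ and $a+b\leq k$. Let $G_{ab}$ be the block of the Hessian of
$c_{a+b}^{[2]}$ whose rows belong to the intervals $(i,i+a]$, $0\leq i\leq n-a$,
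and whose columns belong to the intervals $(j,j+b]$, $0\leq j\leq n-b$. By
(\ref{e_ck}), its $(i,j)$ element is $1$ if $j\geq i+a$ or $j\leq i-b$, and $0$
otherwise. For $0\leq i\leq n-a-b$, the difference of rows $i$ and $i+1$ has its
last nonzero element in column $i+a$. These differences are linearly independent,
so
\begin{equation}\label{e_rank}
\mathrm{rank}\,G_{ab}\geq n-a-b+1.
\end{equation}

The Hessian of $\xi_l^*\eta_l^*$ is a sum of two matrices of rank at most one. Each
lies in a single block, whose position $(a,b)$ does not depend on the output. By
(\ref{e_star}), $G_{ab}$ is a linear combination of those among these $2L$
matrices that lie in position $(a,b)$. Hence
$2L\geq\sum_{a+b\leq k}\mathrm{rank}\,G_{ab}\geq M(n,k)$.
\end{proof}

\subsection{Individual Coefficients}
For a single coefficient we use the cubic terms. Recall that $d=n-k+1$.

\begin{theorem}[Lower bounds for $c_k$]\label{t_single}
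If the assumptions in \S \ref{s_ass} hold, $3\leq k\leq n$, and the algorithm
computes $c_k$ with defect $0$, then
$$L\geq\frac d6\binom{k-1}{2}.$$
If in addition $k\geq6d$, then $L\geq\frac12\,d\,(k-6d)^2$.
\end{theorem}

\begin{proof}
Partition the array of third derivatives of $c_k^{[3]}$ into blocks according to
the lengths $(a,b,c)$ of the three intervals. By (\ref{e_star}) it is a sum of at
most $6L$ arrays of rank one, each lying in a single block. There are
$\binom{k-1}{2}$ blocks with $a+b+c=k$. In such a block, fix the third interval
to be $(n-c,n]$. The resulting slice is the matrix $G_{ab}$ for order $n-c$,
padded with zeros. It has rank at least $d$ by (\ref{e_rank}). This proves the
first bound.

For the second bound, fix lengths with
\begin{equation}\label{e_abc}
a+b+c=k,\qquad a\geq d,\qquad b-a\geq d,\qquad c-b\geq d.
\end{equation}
Let $F$ be the sum of the monomials of $c_k^{[3]}$ with lengths $\{a,b,c\}$. It
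equals the sum of those products in (\ref{e_star}) whose factors have these
lengths. We show that there are at least $6d$ of them.

Call an interval $(i,j]$ \emph{inner} if $i\geq d$ and $j\leq n-d$, and
\emph{outer} otherwise. The three intervals of a monomial of $F$ have lengths at
least $d$ and leave $d-1$ points uncovered. So the middle one is inner and the
other two are outer. If their lengths from left to right are $a',b',c'$, the
middle interval is
$$J=(a'+x,\ a'+b'+x]\qquad\mbox{for some }0\leq x<d.$$
By (\ref{e_abc}), the six orderings and the $d$ values of $x$ give $6d$ distinct
intervals $J$. Thus $F=\sum_Jw_JQ_J$, with $6d$ quadratic forms $Q_J$ in the outer
variables. The monomial $w_{x,a'+x}\,w_{a'+b'+x,k+x}$ occurs in $Q_J$. It occurs
in no other $Q_{J'}$, because the gap between its intervals is exactly $J$.
Hence the $Q_J$ are linearly independent.

Now suppose that $\sum_{J\in\mathcal{S}}w_JQ_J+F_0$ is a sum of $m$ products of
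three linear forms, where the $Q_J$ are linearly independent, and $Q_J$ and $F_0$
involve only outer variables. We claim $m\geq|\mathcal{S}|$. For
$J\in\mathcal{S}$, some factor of some product involves $w_J$. Substitute for
$w_J$ the linear form in the other variables that makes this factor vanish. One
product disappears. The left side keeps its shape, with $J$ removed from
$\mathcal{S}$ and a multiple of $Q_J$ added to each remaining $Q_{J'}$. These
forms are still linearly independent, and the claim follows by induction.

The solutions of (\ref{e_abc}) correspond, through $(a-d,b-2d,c-3d)$, to the
partitions of $k-6d$ into at most three parts. There are at least
$\frac16\binom{k-6d+2}{2}\geq(k-6d)^2/12$ of them, and each requires its own $6d$
products.
\end{proof}

Comparison with (\ref{e_single}) gives the following.

\begin{corollary}[Optimality of La Budde's recursion]
If $n\to\infty$ and $n-k=o(n)$, then the least number of nonlinear operations in
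a regular algorithm that computes $c_k$ and preserves its zeros is
$(1+o(1))\,(n-k+1)\binom k2$. The recursion (\ref{e_rec}) attains this count.
\end{corollary}

\section{Faster Algorithms}\label{s_fast}
We now allow a defect $s\geq0$. Set
$$B\equiv\min\{s+1,k\},\qquad D\equiv\min\{B,d\},\qquad
\Phi(B)\equiv\left(\frac kB\right)^2\frac dD\ W(D,B).$$
If $B\leq d$, then $\Phi(B)=d\,k^2B^{\omega-3}$. We present an algorithm whose
cost is close to $\Phi(B)$ in \S \ref{s_alg}, and a matching lower bound in
\S \ref{s_low}.

\subsection{The Algorithm}\label{s_alg}
Algorithm 1 applies the usual blocking of triangular recurrences to
(\ref{e_rec}). The array $S$ is initially zero and accumulates the sums in
(\ref{e_rec}). We set $P_{xx}=1$, and $P_{jx}=0$ unless $x\geq 0$ and
$0\leq j-x\leq k$. We also set $w_{ij}=0$ if $j>n$ or $j-i>k$.

For ranges $R'$ and $R$ of rows, \textsc{Update}$(R',R)$ adds
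$\sum_{i\in R'}w_{ij}P_{ix}$ to $S_{jx}$, for all $j\in R$ and all $x$ in the
current strip of columns. This is a matrix product, and is computed with a
bilinear algorithm from Lemma \ref{l_mm}. If the strip has more columns than $R$
has rows, the product is first split into square products.

For a single row $R=\{j\}$, \textsc{Finish}$(R)$ sets
$P_{jx}=P_{j-1,x-1}+S_{jx}$ for all $x$ in the strip with $0<j-x\leq k$.
Otherwise it splits $R$ into halves $R_1,R_2$ and calls \textsc{Finish}$(R_1)$,
\textsc{Update}$(R_1,R_2)$, and \textsc{Finish}$(R_2)$.

\begin{algorithm}
\caption{Blocked version of La Budde's method}
\begin{algorithmic}[1]
\REQUIRE Elements $w_{ij}$, index $k$, powers of two $D_0\leq B_0\leq k$
\ENSURE Coefficient $c_k=P_{n,n-k}$
\FOR{$x_0=0:D_0:n-k$}
\STATE Let the current strip be $x_0\leq x<x_0+D_0$
\STATE Cover $x_0\leq j<x_0+D_0+k$ by consecutive ranges $R_1,R_2,\ldots$ of
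$B_0$ rows
\FOR{each range $R_t$, in increasing order}
\STATE \textsc{Update}$(R_{t'},R_t)$ for all $t'<t$
\STATE \textsc{Finish}$(R_t)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm 1 evaluates (\ref{e_rec}) with additions, subtractions and
multiplications only. It is therefore regular.

\begin{theorem}[Upper bound for defect $s$]\label{t_upper}
Let $1\leq k\leq n$, $s\geq0$ and $\epsilon>0$. For suitable $B_0$ and $D_0$,
Algorithm 1 computes $c_k$ with defect at most $s$ in
$\mathcal{O}(B^{\epsilon}\Phi(B))$ operations, linear ones included. The implied
constant depends only on $\epsilon$.
\end{theorem}

\begin{proof}
Let $B_0$ be the largest power of two not exceeding $(B+2)/3$, and $D_0$ the
largest power of two not exceeding $\min\{B_0,d\}$. Then $B/6\leq B_0\leq B$,
$D/6\leq D_0\leq D$, and $3(B_0-1)\leq s$.

There are at most $2d/D_0$ strips. In each, line 5 performs
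$\mathcal{O}((k/B_0)^2)$ updates of cost
$\mathcal{O}(B^{\epsilon/2}W(D_0,B_0))$. A call in line 6 has $\log_2B_0$ levels
of updates. The level with ranges of $m$ rows has $B_0/(2m)$ of them. Apart from a
factor $\mathcal{O}(B^{\epsilon/2})$, this level costs
$$\frac{B_0}{m}\,W(D_0,m)\quad\mbox{if }m\geq D_0,\qquad
\frac{B_0D_0}{m^2}\,m^{\omega}\leq\frac{B_0}{D_0}\,W(D_0,D_0)\quad
\mbox{if }m<D_0.$$
By (\ref{e_W}) both are at most $W(D_0,B_0)$, as are the $B_0D_0$ additions for
single rows. Summing gives the operation count.

It remains to bound the defect. Let $\bar S_{jx}$ be the derivative of $c_k$ with
respect to an additive perturbation of $S_{jx}$. Such a perturbation is either
discarded, or enters (\ref{e_rec}) like a new variable of weight $j-x$. Hence
$\ord\bar S_{jx}\geq k-(j-x)$. An addition outside the matrix products has a
result with $\ord g_l\geq j-x$ and has $\bar g_l=\bar S_{jx}$, so
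$\ord(g_l\bar g_l)\geq k$.

Inside a bilinear algorithm, a result $g_l$ is linear in the first matrix, linear
in the second, or bilinear. The derivatives of the matrix product with respect to
$g_l$ are then linear in the second matrix, linear in the first, or constant. In
all cases $g_l\bar g_l$ is a linear combination of terms
$w_{ij}P_{i'x}\bar S_{j'x'}$ with $i,i'\in R'$, $j,j'\in R$, and $x,x'$ in the
strip. Each term has
$$\ord\geq k+(j-j')+(i'-i)+(x'-x)\geq k-3(B_0-1)\geq k-s.$$
Now apply Lemma \ref{l_ord}.
\end{proof}

The theorem controls the power of $\rho$ in the first order error. We make no
claim about the size of the constant $K$.

\subsection{Lower Bounds}\label{s_low}
We first find independent matrix products inside $c_k$. For $k\geq6$ let
$$m\equiv\lfloor k/3\rfloor-1,\qquad r\equiv\min\{m,d\},\qquad
N\equiv k+r-1\leq n,\qquad q\equiv\lfloor n/N\rfloor.$$
Then
\begin{equation}\label{e_size}
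m\geq k/8,\qquad qr\geq d/22.
\end{equation}
The second inequality is clear if $r=d$. If $r=m$ it follows from
$q\geq n/(2N)\geq3n/(8k)$.

Starting from $w=0$, insert variables with indices $0\leq x<r$ and $0\leq y,z<m$
as follows.
$$\begin{array}{c|l|l}
\mbox{variable}&\mbox{added to $w_I$ for }I=&\mbox{subtracted from $w_I$ for }I=\\
\hline
X_{xy}&(x,\ r+1+y]&(x+1,\ r+2+y]\\
Y_{yz}&(r+1+y,\ k-m-1+z]&\\
Z_{zx}&(k-m-1+z,\ k+x]&(k-m-2+z,\ k+x-1]
\end{array}$$
All these intervals lie in $(0,N]$. Make $q$ copies of this pattern, with
independent variables $X^{(t)},Y^{(t)},Z^{(t)}$ and intervals shifted by $tN$,
$0\leq t<q$. Each new variable appears at a single length, which we call its
weight. The weights of $X_{xy}$, $Y_{yz}$ and $Z_{zx}$ are
\begin{equation}\label{e_wt}
k_1+y-x,\qquad k_2+z-y,\qquad k_3+x-z,
\end{equation}
where $k_1=r+1$, $k_2=k-m-r-2$, $k_3=m+1$, and $k_1+k_2+k_3=k$.

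\begin{lemma}[Matrix products inside $c_k$]\label{l_embed}
After this substitution, the part of $c_k^{[3]}$ that is linear in each of $X$,
$Y$ and $Z$ equals
$$T\equiv\sum_{t=0}^{q-1}\trace\left(X^{(t)}Y^{(t)}Z^{(t)}\right).$$
\end{lemma}

\begin{proof}
Consider the monomial $X^{(t)}_{xy}Y^{(t')}_{y'z'}Z^{(t'')}_{zx'}$. Let $I^{\pm}$,
$J$ and $K^{\pm}$ be the intervals of its three variables, where the superscript
is the sign with which the variable appears. Since $r+m+1\leq k-m-2$, the
intervals $I^{\pm}$ never meet $K^{\pm}$. Let $\chi(I)=1$ if $I$ is disjoint from
$J$, and $\chi(I)=0$ otherwise. By (\ref{e_ck}), the coefficient of the monomial is
$$\left(\chi(I^+)-\chi(I^-)\right)\left(\chi(K^+)-\chi(K^-)\right)$$
if the three weights sum to $k$, and zero otherwise.

The first factor vanishes if $t\neq t'$. If $t=t'$, then $\chi(I^+)=1$ exactly when
$y\leq y'$, and $\chi(I^-)=1$ exactly when $y<y'$. So the first factor is $1$ for
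$(t,y)=(t',y')$, and $0$ otherwise. Likewise, the second factor is $1$ for
$(t'',z)=(t',z')$, and $0$ otherwise. When both are $1$, the weights (\ref{e_wt})
sum to $k+x'-x$, which forces $x=x'$.
\end{proof}

A small defect prevents a product in Lemma \ref{l_taylor} from contributing to
parts of $T$ with very different weights. This gives the lower bound.

\begin{theorem}[Lower bound for defect $s$]\label{t_lower}
If the assumptions in \S \ref{s_ass} hold, $6\leq k\leq n$, and the algorithm
computes $c_k$ with defect at most $s$, then $L\geq\kappa\,\Phi(B)$, where
$\kappa>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Apply the substitution to the cubic identity in Lemma \ref{l_taylor} and take
trilinear parts. By Lemma \ref{l_embed}, this writes $T$ as a sum of at most $6L$
nonzero products $\xi(X)\eta(Y)\zeta(Z)$. If the least weights in the factors of
such a product are $k_1+e_1$, $k_2+e_2$ and $k_3+e_3$, then
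\begin{equation}\label{e_e}
e_1+e_2+e_3\geq-s.
\end{equation}

Let $B_1\equiv\min\{B,m\}$ and $D_1\equiv\min\{B_1,r\}$, so that
$B/8\leq B_1\leq B$ and $D/8\leq D_1\leq D$. Cut the range of $x$ into consecutive
blocks of size $D_1$, and the ranges of $y$ and $z$ into blocks of size $B_1$.
Number the blocks from $0$ and discard incomplete ones. If $D_1<B_1$ there is
only one $x$-block. Thus, for each of $x$, $y$ and $z$, block $i$ lies in
$[iB_1,(i+1)B_1)$.

Say that a triple of $x$-, $y$- and $z$-blocks has \emph{class} $(\mu,\nu)$ if
their numbers are $(i,i+\mu,i+\nu)$ for some $i$. Fix a class. Keep the
submatrices of $X^{(t)},Y^{(t)},Z^{(t)}$ that belong to its triples, and set all
other variables to zero. Within a class, any one block of a triple determines the
other two. Hence $T$ becomes a sum of copies of $\langle D_1,B_1,B_1\rangle$ in
disjoint variables, with $q$ copies for each triple in the class.

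We claim that each product survives this restriction for at most 16 classes. If
$B\geq m$ there is only one class. Otherwise $B_1=s+1$. By (\ref{e_wt}), survival
requires
$$e_1<(\mu+1)B_1,\qquad e_2<(\nu-\mu+1)B_1,\qquad e_3<(1-\nu)B_1.$$
Together with (\ref{e_e}) these give $e_1>(\mu-3)B_1$ and $e_3>(-\nu-3)B_1$. So
there are at most four possible values for each of $\mu$ and $\nu$, as claimed.

Apply the second part of Lemma \ref{l_mm} to each class, and sum over the classes:
$$96\,L\geq q\left\lfloor\frac r{D_1}\right\rfloor
\left\lfloor\frac m{B_1}\right\rfloor^2W(D_1,B_1)
\geq\frac{qr}{2D}\left(\frac m{2B}\right)^2\frac{W(D,B)}{8^3}.$$
The last step uses (\ref{e_W}). Now (\ref{e_size}) completes the proof.
\end{proof}

\begin{corollary}[Bounds for $c_1,\ldots,c_k$]\label{c_all}
Let $12\leq k\leq n$, $0\leq s<k$ and $\epsilon>0$. A regular algorithm that
computes each of $c_1,\ldots,c_k$ with defect at most $s$ needs
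$\Omega(nk^2(s+1)^{\omega-3})$ nonlinear operations. There is such an algorithm
with $\mathcal{O}(nk^2(s+1)^{\omega-3+\epsilon})$ operations in total.
\end{corollary}

\begin{proof}
For the lower bound apply Theorem \ref{t_lower} to $c_{\lfloor k/2\rfloor}$, for
which $d\geq n/2$ and $D=B\leq s+1$. For the upper bound run Algorithm 1 with
$D_0=B_0$, and let $x_0$ range up to $n-1$. The proof of Theorem \ref{t_upper}
applies to each output.
\end{proof}

In particular, a regular algorithm that computes $p(\lambda)$ in
$\mathcal{O}(n^{\tau})$ operations, $\omega\leq\tau<3$, has defect
$\Omega(n^{(3-\tau)/(3-\omega)})$ for some coefficient. This applies to the
algorithm in \cite{Vil26} when it is run with fast matrix multiplication.

\section{Arbitrary Algorithms}\label{s_free}
Algorithm 1 with the largest blocks remains nearly optimal when we drop both
regularity and all conditions on roundoff.

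\begin{theorem}[Cost of an individual coefficient]\label{t_free}
Let $6\leq k\leq n$ and $\epsilon>0$. Every finite computation tree with real
operations $+$, $-$, $\times$, $/$, $\sqrt{\ }$ and comparisons that computes
$c_k$ exactly for all $w$ performs $\Omega(\Phi(k))$ nonlinear operations on some
input. Algorithm 1 needs $\mathcal{O}(k^{\epsilon}\Phi(k))$ operations. Here
$$\Phi(k)=\begin{cases}
d\,k^{\omega-1}&\mbox{if }k\leq d,\\
k^{\omega(\log_kd)}&\mbox{if }k\geq d.
\end{cases}$$
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{t_upper} with $s=k-1$.

For the lower bound, follow the tree from its root while shrinking a nonempty
open set $U$ of inputs. A continuous function on $U$ either vanishes identically
or has constant nonzero sign on a smaller open set. We therefore reach a set $U$
on which all tests have fixed outcomes, all divisors are nonzero, and each
radicand is positive or identically zero. In the last case replace the square
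root by the constant $0$. Let $L$ be the number of nonlinear operations on this
path.

The identities in Lemma \ref{l_taylor} hold, with the same proof, for the Taylor
expansion about any $v\in U$. Apply the substitution of \S \ref{s_low} to the
increment $w-v$ in the cubic term, and let $T(v)$ be the trilinear part. Then
$T(v)$ has rank at most $6L$ for $v\in U$. Its coefficients are polynomials in $v$,
and $U$ is Zariski dense. Hence $T(0)=T$ has border rank at most $6L$.
Lemma \ref{l_mm}, (\ref{e_W}) and (\ref{e_size}) give, with $D=\min\{k,d\}$ and
$D/8\leq r\leq D$,
$$6L\geq q\,W(r,m)\geq\frac{d}{22D}\cdot\frac{W(D,k)}{8^3}.$$
The right side is a constant multiple of $\Phi(k)$.
\end{proof}

With the exponents from \cite{OA26a,OA26b}, the first $k$ coefficients cost
$\mathcal{O}(nk^{5/4+\epsilon})$ operations by Corollary \ref{c_all}. Each of the
last $n^{0.465}$ coefficients costs $\mathcal{O}(n^{2+\epsilon})$, hardly more than
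the determinant.

\section{Examples}\label{s_ex}

\subsection{The Forsythe Matrix}
This example shows that the bounds for preserving zeros do not depend on $H_0$
being badly balanced. Let $k<n$, and fix the corner element $h_{1n}$ at any real
value. This replaces $H_0$ by a transposed Forsythe matrix. The variable $w_{0n}$
occurs in none of $c_1,\ldots,c_k$. So the last paragraph in the proof of
Lemma \ref{l_ord} still gives $\ord(g_l\bar g_l)\geq k$ in the remaining
variables, and this is all that \S \ref{s_zero} uses. Hence the bounds in
Theorems \ref{t_lead} and \ref{t_single} hold for algorithms that are regular at
this matrix and preserve zeros near it. For $h_{1n}=1$ the matrix is the cyclic
shift, which is orthogonal and has simple eigenvalues.

\subsection{Testing for Zeros}
This example shows that some restriction on branching is necessary in
\S \ref{s_zero}. A program can compare all inputs with zero, return $0$ if $c_k$
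is structurally zero, and otherwise call Algorithm 1 with large blocks. It
preserves zeros with $\mathcal{O}(k^{\epsilon}\Phi(k))$ nonlinear operations, but
it is not regular.

\subsection{The First Three Coefficients}
This example shows that the factor $\frac12$ in Theorem \ref{t_lead} cannot be
replaced by a constant above $\frac23$. Let $v_j\equiv w_{j-1,j}$, and let
$\sigma_j$ be the second elementary symmetric function of $v_1,\ldots,v_j$. All
$\sigma_j$, and with them $c_2$, cost $n-1$ multiplications. By (\ref{e_ck}),
$$c_3=\sum_{j=1}^nv_j\Bigl(\sigma_{j-1}+\sum_{|J|=2,\ j\notin J}w_J\Bigr)
+\sum_{|J|=3}w_J.$$
These formulas contain no subtractions, so they preserve zeros. They use $2n-1$
multiplications, whereas $M(n,3)=3n-5$.

For the whole polynomial, the least number of nonlinear operations in a regular
algorithm that preserves zeros lies between $(n^3-n)/12$ and $(n^3-n)/6$. We have
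not determined the exact constant.

\end{document}
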